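# Fejér Monotonicity of the Logarithmic Quasi-distance Proximal Method Characterizes Bregman Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rocha, Oliveira and Gregório regularized a proximal scalarization method for multi-objective programming with a quasi-distance $q$ equivalent to the Euclidean distance. Their analysis does without Fejér monotonicity. We determine the quasi-distances for which this property survives. In $\mathbb R^n$, $n\ge3$, the method is strictly Fejér monotone with respect to some continuous function if and only if the balls of $q$ are the Bregman balls of a single differentiable, strictly convex function. No convexity, differentiability, symmetry or translation invariance of $q$ is assumed. We also prove a converse of Bregman's projection theorem: for every other such quasi-distance with convex balls, cyclic projections onto some three half-spaces with a common interior point have a nonconstant periodic orbit.

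## 1 Introduction

We are concerned with the problem

$$\min\{F(x):x\in\mathbb R^n\},\tag{1}$$

where the components of $F=(F_1,\dots,F_m)$ are convex and one of them is coercive.

The classical proximal point method is *strictly Fejér monotone*: each nontrivial step brings the iterate closer to every solution. The use of this property in algorithms goes back to Motzkin and Schoenberg [15], and it is the usual way to prove that a whole sequence converges. Generalized methods keep it by measuring closeness with another function, such as a Bregman distance in Bregman [4] and Chen and Teboulle [6], or an induced proximal distance in Auslender and Teboulle [1]. For several objectives, Euclidean proximal methods were developed by Bonnel et al. [3] and Gregório and Oliveira [9].

Following Moreno et al. [14], Rocha, Oliveira and Gregório [17] take a quasi-distance $q$ such that, for some $\alpha,\beta>0$,

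$$\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|\qquad\forall x,y\in\mathbb R^n.\tag{2}$$

Their logarithmic quasi-distance proximal point scalarization (LQDPS) method chooses $(x^{k+1},z^{k+1})$ as a minimizer over $\Omega^k\times\mathbb R^m_{++}$ of

$$f(x,z)+\lambda_k\sum_{i=1}^m\Big(\frac{z_i}{z_i^k}-\log\frac{z_i}{z_i^k}-1\Big)+\frac{\mu_k}2q^2(x,x^k).\tag{3}$$

Here $f$ is a scalarization of $F$, $\lambda_k,\mu_k>0$, and $\Omega^k=\{x:F(x)\le F(x^k)\}$. No Fejér inequality is used in [17], and the optimality results of [17, 18] concern accumulation points.

We ask *which quasi-distances make this method strictly Fejér monotone, if closeness may be measured by any continuous function that does not depend on the problem.* For $n\ge3$ the answer is as follows, where $D_h$ is the Bregman distance of $h$.

- Such a function exists if and only if $q(y,x)=\omega_x(D_h(y,x))$ for some $h$ and strictly increasing functions $\omega_x$ (Theorem 4.1).
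- One can use $q$ itself if and only if $\omega_x$ can be taken independent of $x$ (Corollary 4.1). Asymmetric quasi-distances of this kind exist (Proposition 6.1).
- If $q$ has convex balls, the first condition is also equivalent to the convergence of cyclic projections for all consistent convex feasibility problems. Three half-spaces suffice to test it (Theorem 5.1).

The closest earlier results are those of Kakutani [12] and Phelps [16]. They single out inner product spaces, among normed spaces of dimension at least three, by contraction and Fejér properties of projections. Those arguments rest on homogeneity and translation invariance, and without these an infinite-dimensional family of solutions appears.

Bregman distances were characterized by Jones and Byrne [11] and Csiszár [7] through exact identities for projections, in settings where the distance is differentiable and splits over coordinates. Banerjee et al. [2] characterized them through minimizers of expected values. Our hypothesis only compares values of a continuous function, and convexity and differentiability are conclusions.

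The proofs borrow several ideas. Flatness of bisectors as a route to rigidity is due to Busemann [5]. Lemma 2.3 is a Desargues-type argument of the kind used by Gilboa and Schmeidler [8]. The recovery of $h$ from affine functions follows Savage [19]. The last step of Theorem 5.1 adapts the Ville cycles of consumer theory [10].

Section 2 collects facts on projections and Bregman distances. Section 3 reduces the question to one about projections, and Section 4 answers it. Section 5 treats cyclic projections, and Section 6 gives examples.

## 2 Quasi-distances and Bregman Distances

Throughout, $n\ge2$, and $d_C$ is the Euclidean distance to a set $C$.

### 2.1 Quasi-distance

**Definition 2.1.** A *quasi-distance* is a map $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that satisfies $q(x,z)\le q(x,y)+q(y,z)$, and for which $q(x,y)=q(y,x)=0$ holds exactly when $x=y$. Its *balls* are the sublevel sets of the functions $q(\cdot,x)$.

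We always assume (2) and put $\kappa=\beta/\alpha$. The triangle inequality and (2) make $q$ Lipschitz continuous. For a nonempty closed set $C$, the set $P_C(x)=\operatorname{argmin}_{p\in C}q(p,x)$ is nonempty, and

$$\|p-x\|\le\kappa\,d_C(x)\qquad\forall p\in P_C(x).\tag{4}$$

Write $H(p,\nu)=\{y:\langle\nu,y-p\rangle\ge0\}$. For $x\ne p$, a unit vector $\nu$ is a *normal of the pair* $(x,p)$ if $p\in P_{H(p,\nu)}(x)$.

**Lemma 2.1.**

(a) Every normal $\nu$ of $(x,p)$ satisfies $\langle\nu,p-x\rangle\ge\|p-x\|/\kappa$.

(b) Given $x$, every unit vector is a normal of $(x,p)$ for points $p$ arbitrarily close to $x$.

(c) If no pair has two normals, then $P_H(x)\subset\partial H$ for every closed half-space $H\not\ni x$.

**Proof.** Part (a) is (4). For (b), take $p\in P_{H(x+\varepsilon\nu,\nu)}(x)$. Then $p$ is also a nearest point in the subset $H(p,\nu)$, and $\|p-x\|\le\kappa\varepsilon$.

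For (c), suppose that $p\in P_H(x)$ is interior to $H$. The bounded set $\{q(\cdot,x)<q(p,x)\}$ misses $H$. It therefore misses $H(p,\nu')$ for every unit vector $\nu'$ near the inner normal of $H$, and all these vectors are normals of $(x,p)$. ∎

### 2.2 Bregman distance

A *kernel* is a strictly convex $C^1$ function $h:\mathbb R^n\to\mathbb R$. Its Bregman distance is
$$D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle.$$
The function $D_h(\cdot,x)$ is strictly convex with minimum $0$ at $x$, and hence coercive. We use the three-point identity [6]

$$D_h(y,x)-D_h(y,p)=D_h(p,x)+\langle\nabla h(p)-\nabla h(x),y-p\rangle.\tag{5}$$

**Definition 2.2.** The quasi-distance $q$ is of *Bregman type*, with kernel $h$, if $q(y,x)=\omega_x(D_h(y,x))$ for all $x,y$, where each $\omega_x:\mathbb R_+\to\mathbb R_+$ is strictly increasing.

**Lemma 2.2.** Let $h$ be a kernel. Suppose that every normal of every pair $(x,p)$ is a positive multiple of $\nabla h(p)-\nabla h(x)$. Then $q$ is of Bregman type with kernel $h$.

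**Proof.** Fix $x$, and put $Q=q(\cdot,x)$ and $D=D_h(\cdot,x)$. Let $H\not\ni x$ be a closed half-space and $p\in P_H(x)$. By Lemma 2.1(c), $p\in\partial H$, and by hypothesis $\nabla D(p)$ is an inner normal of $H$. So $P_H(x)$ consists of the unique minimizer of $D$ on $H$. Applying this to $H(p,\nabla D(p))$, for an arbitrary $p\neq x$, gives

$$\langle\nabla D(p),y-p\rangle>0\ \Longrightarrow\ Q(y)>Q(p).\tag{6}$$

The map $p\mapsto\big(D(p),(p-x)/\|p-x\|\big)$ is a $C^1$ diffeomorphism of $\mathbb R^n\setminus\{x\}$ onto $(0,\infty)\times S^{n-1}$. Hence, if $0<D(p)<D(p')$, there is a $C^1$ path $\gamma$ from $p$ to $p'$ with $(D\circ\gamma)'>0$. By (6), $Q\circ\gamma$ can attain its maximum only at the final point. Thus $Q(p)<Q(p')$.

If $D(p)=D(p')>0$, moving $p'$ slightly outwards and passing to the limit gives $Q(p)\le Q(p')$, and equality follows by symmetry. So $Q$ is a strictly increasing function of $D$. ∎

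### 2.3 Recovering a map from its directions

**Lemma 2.3.** Let $W$ be a Euclidean space. Let $w(x,x')=-w(x',x)$ be a unit vector of $W$ that depends continuously on distinct points $x,x'\in\mathbb R^n$. Assume:

(i) for distinct $x,x',x''$, the vectors $w(x,x')$, $w(x',x'')$, $w(x,x'')$ are linearly dependent, and if two of them are parallel, so is the third;

(ii) for each $x$, the vectors $w(x,x')$ span a space of dimension at least three.

Then there is a continuous $a:\mathbb R^n\to W$ such that $a(x')-a(x)$ is a positive multiple of $w(x,x')$ whenever $x\ne x'$.

**Proof.** Put $L_{xx'}=\mathbb Rw(x,x')$, and $L_x=L_{0x}$ for $x\ne0$. If $L_x\ne L_{x'}$, then by (i) $L_{xx'}$ is a third line in the plane $L_x+L_{x'}$. Projection along it is an isomorphism $T_{xx'}:L_x\to L_{x'}$, with inverse $T_{x'x}$. We claim that

$$T_{x'x''}T_{xx'}=T_{xx''}\quad\text{if }L_x,L_{x'},L_{x''}\text{ are distinct}.\tag{7}$$

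Suppose first that the three lines are independent. Then $L_{xx'}+L_{x'x''}$ and $L_x+L_{x''}$ are different planes, and by (i) they meet in $L_{xx''}$. For $v\in L_x$, both contain $T_{x'x''}T_{xx'}v-v$, which proves (7).

If the lines are coplanar, use (ii) to choose $c$ with $L_c$ outside their plane. The first case gives $T_{uu'}=T_{cu'}T_{uc}$ for distinct $u,u'\in\{x,x',x''\}$, and (7) follows again.

Now choose $c_1,c_2,c_3$ with distinct lines $L_{c_i}$ and a nonzero $v_1\in L_{c_1}$. Put $v_j=T_{c_1c_j}v_1$ for $j=2,3$. Define $a(0)=0$ and
$$a(x)=T_{c_ix}v_i\quad\text{for any }i\text{ with }L_{c_i}\ne L_x.$$
By (7), the choice of $i$ does not matter.

We check that $a(x')-a(x)$ spans $L_{xx'}$. This is clear if one of the points is $0$. If $L_x\ne L_{x'}$, choose $L_{c_i}$ different from both lines; then (7) gives $a(x')=T_{xx'}a(x)$, as required. If $L_x=L_{x'}$, this line is $L_{xx'}$ by (i), so we only need $a(x)\ne a(x')$. Equality would give $L_{cx}=L_{cx'}$ for any $c$ with $L_c\ne L_x$. Then (i) would give $L_{cx}=L_{xx'}=L_x$, which is false.

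For continuity at $x$, choose $b,c$ with $w(b,x)$ and $w(c,x)$ independent. For $x'$ near $x$, the point $a(x')$ is the intersection of the nonparallel lines $a(b)+L_{bx'}$ and $a(c)+L_{cx'}$, and so varies continuously.

Finally, $\langle a(x')-a(x),w(x,x')\rangle$ is continuous and nonzero on the connected set $\{x\ne x'\}$. Replacing $a$ by $-a$ if necessary, it is positive. ∎

## 3 The LQDPS method: preliminary concepts

As in [17], the scalarization $f:\mathbb R^n\times\mathbb R^m_+\to\mathbb R$ is convex and bounded below, and has a continuous nonnegative gradient in $z$. Moreover, $F(x)\le F(y)$ implies $f(x,z)\le f(y,z)$, strictly if all $m$ inequalities are strict. Fix $m$ and the parameters $\lambda_k,\mu_k$. For a sequence generated by (3), put $\Omega=\bigcap_k\Omega^k$.

**Definition 3.1.** A continuous $V:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is a *Fejér function* for $q$ if, for every problem (1), every scalarization and every sequence generated by (3),
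$$V(y,x^{k+1})<V(y,x^k)\qquad\text{whenever }y\in\Omega\text{ and }x^{k+1}\ne x^k.$$

**Proposition 3.1.** A continuous $V$ is a Fejér function if and only if, for every closed convex set $C$,

$$V(y,p)<V(y,x)\qquad\forall\,x\notin C,\ \ p\in P_C(x),\ \ y\in C.\tag{8}$$

**Proof.** Every $y\in\Omega^{k+1}$ lies in $\Omega^k$ and satisfies $f(y,z^{k+1})\le f(x^{k+1},z^{k+1})$. Minimality in (3) then gives $q(x^{k+1},x^k)\le q(y,x^k)$. So $x^{k+1}\in P_{\Omega^{k+1}}(x^k)$, and (8) is sufficient.

Conversely, let $C,x,p,y$ be as in (8). We may replace $C$ by the segment $[p,y]$. For any $u$, the triangle inequality gives $q(p,x)\le\beta d_C(u)+q(u,x)$. With $M=\mu_0\beta\,q(p,x)$, it follows that
$$\frac{\mu_0}2\big(q^2(p,x)-q^2(u,x)\big)\le\mu_0\,q(p,x)\big(q(p,x)-q(u,x)\big)\le M d_C(u).$$
Take $F_i=Md_C$ for all $i$, $f(u,z)=\sum_i(z_i+F_i(u))$ and $x^0=x$. The subproblems separate in the two variables, and the inequality above shows that we may choose $x^k=p$ for all $k\ge1$. Then $\Omega=C\ni y$, and Definition 3.1 gives (8). ∎

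## 4 Characterization of Fejér monotonicity

In Sections 4.1 and 4.2, $V$ is a Fejér function for $q$.

### 4.1 Level sets

**Lemma 4.1.**

(a) $V(y,\cdot)$ is strictly increasing along every ray issuing from $y$.

(b) If $x\in[y_1,y_2]$ and $p\ne x$, then $V(y_i,p)>V(y_i,x)$ for at least one $i$.

(c) If $V(y,x')\le V(y,x)$, then $\|x'-y\|\le e^{2\pi\kappa}\|x-y\|$.

**Proof.** (a) Let $[u,v]$ be a segment of the ray, with $u$ the end nearer to $y$, and let $x\in(u,v]$. Project $x$ onto $[y,x']$, where $x'\in(u,x)$ is close to $x$. By (4) and (8) we obtain a point of $[u,v]$ with a smaller value of $V(y,\cdot)$. So the minimum over $[u,v]$ is attained only at $u$.

(b) If $p\in[y_1,y_2]$, apply (a). Otherwise take $p'\in P_{[y_1,y_2]}(p)$. For some $i$ we have $V(y_i,p')\ge V(y_i,x)$, and $V(y_i,p)>V(y_i,p')$ by (8).

(c) By (a) we may assume $x,x'\ne y$. In a plane containing the three points, take polar coordinates $(r,\theta)$ about $y$, with $\theta(x')=0$ and $\theta(x)=\phi\in[0,\pi]$. The set
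$$Z=\Big\{u:\ 0\le\theta(u)\le\phi,\ \ \Big|\log\frac{r(u)}{r(x')}\Big|\le2\kappa\theta(u),\ \ V(y,u)\le V(y,x')\Big\}$$
is compact and contains $x'$. Let $u$ maximize $\theta$ on $Z$.

Suppose that $\theta(u)<\phi$. Let $p$ be a projection of $u$ onto the closed half-plane $\theta(u)+\varepsilon\le\theta\le\theta(u)+\varepsilon+\pi$, which contains $y$. Then $V(y,p)<V(y,u)$ and $\|p-u\|\le\kappa\varepsilon r(u)$. For small $\varepsilon$ we get $\theta(u)+\varepsilon\le\theta(p)\le\phi$ and $|\log(r(p)/r(u))|\le2\kappa\varepsilon$. So $p\in Z$, a contradiction.

Hence $u$ is on the ray through $x$. By (a), $r(x)\ge r(u)\ge e^{-2\pi\kappa}r(x')$. ∎

**Lemma 4.2.** Let $E$ be an affine subspace, $x\in E$, and $\nu$ a unit vector parallel to $E$. Let $Y^+,Y^-\subset E$ be finite sets, with $\pm\langle\nu,y-x\rangle>0$ for $y\in Y^\pm$. Then there are points $p\in E$ arbitrarily close to $x$ such that $\langle\nu,p-x\rangle>0$ and
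$$V(y,p)<V(y,x)\ \ \forall y\in Y^+,\qquad V(y,p)>V(y,x)\ \ \forall y\in Y^-.$$

**Proof.** For small $\varepsilon$, the set $C=E\cap H(x+\varepsilon\nu,\nu)$ contains $Y^+$ and $2x-Y^-$. Take $p\in P_C(x)$, so that $\|p-x\|\le\kappa\varepsilon$. The first inequality is (8). For $y\in Y^-$, (8) gives $V(2x-y,p)<V(2x-y,x)$. Lemma 4.1(b), applied to the segment $[y,2x-y]$, gives the second. ∎

### 4.2 Bisectors

**Lemma 4.3.** Let $y_1\ne y_2$, and let $\Sigma$ be a closed two-dimensional half-plane bounded by the line through them. Then $x\mapsto(V(y_1,x),V(y_2,x))$ is injective on $\Sigma$.

**Proof.** Let $E$ be the plane of $\Sigma$, and put $V_i=V(y_i,\cdot)$. By Lemma 4.1(a) and (c), $V_i$ takes each of its values exactly once on each ray from $y_i$. So the direction from $y_i$ and the value of $V_i$ define a continuous bijection from $E\setminus\{y_i\}$ onto the product of a circle and an open interval. By invariance of domain it is a homeomorphism. We call these the coordinates about $y_i$.

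Suppose that two points of $\Sigma$ have the same image. Neither is $y_1$, so they are the ends of an arc $\Gamma\subset\Sigma$ of a level curve of $V_1$. Since $V_2$ has equal values at the ends, $V_2|_\Gamma$ has an extremum at an interior point $x$ of the arc. This point is not on the line $y_1y_2$, so $y_1-x$ and $y_2-x$ are independent. By Lemma 4.2, the pair $(V_1-V_1(x),\,V_2-V_2(x))$ takes all four strict sign patterns in every neighborhood of $x$ in $E$.

Take a neighborhood $U$ of $x$ that is a rectangle in the coordinates about $y_2$, and is so small that $U\cap\{V_1=V_1(x)\}\subset\Gamma$. The sets $U\cap\{V_2<V_2(x)\}$ and $U\cap\{V_2>V_2(x)\}$ are connected, and $V_1-V_1(x)$ changes sign on each. So both meet $\Gamma$, which contradicts the choice of $x$. ∎

The next lemma replaces the rotation of a point about an axis. It needs a third dimension.

**Lemma 4.4.** Let $n\ge3$. Let $Y$ be a nonempty finite subset of a line $\ell$, and let $\Sigma$ be a closed half-plane bounded by $\ell$. For every $x\in\mathbb R^n$ there is $p\in\Sigma$ with $V(y,p)=V(y,x)$ for all $y\in Y$.

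**Proof.** Assume $x\notin\Sigma$, and work in a three-dimensional affine subspace containing $x$ and $\Sigma$. Let $\theta$ be the angle about $\ell$, equal to $0$ at $x$ and to $\phi\in(0,\pi]$ on $\Sigma$. By passing through an intermediate half-plane, we may assume $\phi\le\pi/2$.

Let $\nu_\theta$ be the unit vector in the direction of increasing angle, and put $e=\nu_{\pi/4}$. For $0<\varepsilon\le1$, let $Z_\varepsilon$ consist of the points $u$ of the closed wedge $0\le\theta\le\phi$ such that, for all $y\in Y$,
$$V(y+\varepsilon e,u)\le V(y+\varepsilon e,x),\qquad V(y-\varepsilon e,u)\ge V(y-\varepsilon e,x).$$
These sets are closed and contain $x$. By Lemma 4.1(c) they are uniformly bounded.

Suppose that $Z_\varepsilon$ misses $\Sigma$. Then it misses $\ell$, so the angle attains a maximum $\theta<\phi$ at some $u\in Z_\varepsilon$. For $y\in Y$,
$$\langle\nu_\theta,\,y\pm\varepsilon e-u\rangle=\pm\varepsilon\cos(\theta-\pi/4).$$
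Lemma 4.2 at $u$, with $Y^\pm=Y\pm\varepsilon e$, gives a point of $Z_\varepsilon$ with a larger angle. This is a contradiction.

So there are points $p_\varepsilon\in Z_\varepsilon\cap\Sigma$. By continuity of $V$, any accumulation point of $p_\varepsilon$ as $\varepsilon\to0$ has the required property. ∎

**Proposition 4.1 (Flat bisectors).** Let $n\ge3$ and $x\ne x'$. The set $B(x,x')=\{y:V(y,x)=V(y,x')\}$ is a hyperplane, and $V(\cdot,x)-V(\cdot,x')$ has opposite signs on its two sides.

**Proof.** Let $y_1\ne y_2$ belong to $B(x,x')$, and let $y_3$ be on the line through them. Fix a half-plane $\Sigma$ bounded by this line. Lemma 4.4, with $Y=\{y_1,y_2,y_3\}$, gives points $p,p'\in\Sigma$ corresponding to $x,x'$. By Lemma 4.3, $p=p'$. Therefore $y_3\in B(x,x')$, and $B(x,x')$ is an affine subspace.

The function $V(\cdot,x)-V(\cdot,x')$ is continuous, negative at $x$ and positive at $x'$. Its zero set thus disconnects $\mathbb R^n$, and both assertions follow. ∎

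### 4.3 Representation

**Theorem 4.1.** Let $n\ge3$, and let $q$ be a quasi-distance satisfying (2). Then $q$ has a Fejér function if and only if it is of Bregman type. Moreover, for each Fejér function $V$ the kernel $h$ can be chosen so that

$$V(y,x')<V(y,x)\iff D_h(y,x')<D_h(y,x).\tag{9}$$

**Proof.** If $q$ is of Bregman type, a point $p\in P_C(x)$ minimizes $D_h(\cdot,x)$ on $C$. The inner product in (5) is then nonnegative for $y\in C$, so $V=D_h$ satisfies (8).

Conversely, let $V$ be a Fejér function. Let $W$ be the space of affine functions on $\mathbb R^n$, with any inner product. By Proposition 4.1 there is a unique unit element $w(x,x')\in W$ that has everywhere the sign of $V(\cdot,x)-V(\cdot,x')$. We verify the hypotheses of Lemma 2.3.

If $(x_j,x_j')\to(x,x')$, every accumulation point of $w(x_j,x_j')$ is nonnegative where $w(x,x')>0$ and nonpositive where $w(x,x')<0$. Having norm one, it equals $w(x,x')$. So $w$ is continuous.

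Consider the three bisectors of three distinct points. A point lying on two of them lies on the third. Hence they all coincide, or are distinct and parallel, or are distinct and share an affine subspace of codimension two. In each case (i) holds.

If (ii) failed at $x$, then, since $n\ge3$, all the functions $w(x,x')$ would be constant along some direction $d\ne0$. But $w(x,x+d)$ is negative at $x$ and positive at $x+d$.

Lemma 2.3 therefore provides affine functions $a_x$, continuous in $x$, such that
$$V(y,x')<V(y,x)\iff a_{x'}(y)>a_x(y).$$
Put $h(y)=a_y(y)$. By Lemma 4.1(a), $h(y)>a_x(y)$ for $y\ne x$. So at every point $h$ has an affine minorant that touches it only there, and $h$ is strictly convex. The slope $\xi(x)$ of $a_x$ is continuous, and
$$0\le h(y)-a_x(y)\le\langle\xi(y)-\xi(x),y-x\rangle.$$
Thus $h$ is $C^1$ with $\nabla h=\xi$, and $D_h(y,x)=h(y)-a_x(y)$. This proves (9).

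Finally, let $\nu$ be a normal of $(x,p)$. By (8) and (9), the affine function $D_h(\cdot,x)-D_h(\cdot,p)$ is positive on $H(p,\nu)$. Its gradient $\nabla h(p)-\nabla h(x)$ is nonzero, and so is a positive multiple of $\nu$. Lemma 2.2 completes the proof. ∎

**Corollary 4.1.** Let $n\ge3$. Then $q$ is its own Fejér function if and only if $q=\omega\circ D_h$ for a kernel $h$ and a single strictly increasing $\omega$. In that case $h$ is strongly convex and $\nabla h$ is Lipschitz.

**Proof.** Sufficiency follows from (5). For necessity, apply Theorem 4.1 with $V=q$. Fix $t>0$ and points $x'\ne x$ with $D_h(x',x)\le t$. On the hyperplane $B(x,x')$, the function $D_h(\cdot,x)$ is unbounded, and it is at most $t$ where the hyperplane meets $[x,x']$. So it equals $t$ at some $y\in B(x,x')$. By (9), also $D_h(y,x')=t$, whence
$$\omega_x(t)=q(y,x)=q(y,x')=\omega_{x'}(t).$$
Thus $x\mapsto\omega_x(t)$ is locally constant, and hence constant.

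Now (2) gives $D_h(y,x)\le D_h(y',x')$ whenever $\|y'-x'\|=\kappa\|y-x\|$. Let $g$ be the restriction of $h$ to a line. Comparison with a point where $g'$ is differentiable shows that $D_h(y,x)\le c_1\|y-x\|^2$ whenever $\|y-x\|$ is small. So $c_1\|\cdot\|^2-h$ is convex, and $\nabla h$ is Lipschitz.

Then $g'$ is Lipschitz and strictly increasing, so it has a positive derivative somewhere. Comparison with that point gives $D_h(y,x)\ge c_2\|y-x\|^2$ for small $\|y-x\|$, with $c_2>0$. So $h$ is strongly convex. ∎

**Corollary 4.2.** Let $n\ge2$. The kernel $h$ is quadratic in each of the following cases:

(a) $q$ is of Bregman type and translation invariant;

(b) $q=\omega\circ D_h$, with $\omega$ strictly increasing, and $q$ is symmetric.

**Proof.** Put $\xi=\nabla h$. Subtracting an affine function, assume $h(0)=0$ and $\xi(0)=0$.

(a) The normal of $(x,p)$ is the direction of $\xi(p)-\xi(x)$, and it depends only on $p-x$. So
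$$\xi(x+v)\in\big(\xi(x)+\mathbb R\xi(v)\big)\cap\big(\xi(v)+\mathbb R\xi(x)\big).$$
If $\xi(x)$ and $\xi(v)$ are independent, this gives $\xi(x+v)=\xi(x)+\xi(v)$. Such pairs are dense, because a continuous injection cannot map an open set into a line. Hence $\xi$ is linear.

(b) Symmetry of $D_h$ means that $2h(x)-2h(y)=\langle\xi(x)+\xi(y),x-y\rangle$. Taking $y=0$ gives $2h(x)=\langle\xi(x),x\rangle$. Substituting back gives $\langle\xi(x),y\rangle=\langle x,\xi(y)\rangle$, so $\xi$ is linear. ∎

In particular, for $n\ge3$ an asymmetric quasi-distance that is translation invariant has no Fejér function.

## 5 Cyclic projections with the quasi-distance

Given closed convex sets $C_1,\dots,C_N$, a *cyclic projection sequence* satisfies $x^{k+1}\in P_{C_i}(x^k)$ with $i\equiv k+1\pmod N$. By the computation in Proposition 3.1, a bounded sequence of this kind arises from treating the objectives $F_i=Md_{C_i}$ one at a time, without the constraint $\Omega^k$, for large $M$.

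In the next theorem, the implication (a)⇒(b) is Bregman's [4]. The new part is the converse.

**Theorem 5.1.** Let $n\ge3$, and let $q$ satisfy (2) and have convex balls. The following are equivalent:

(a) $q$ is of Bregman type;

(b) for any finitely many closed convex sets with a common point, every cyclic projection sequence converges to a common point;

(c) for any three closed half-spaces, not necessarily distinct, with a common interior point, every periodic cyclic projection sequence is constant.

**Proof.** Assume (a). For a common point $y$, (5) gives
$$D_h(y,x^{k+1})+D_h(x^{k+1},x^k)\le D_h(y,x^k).$$
Lemma 4.1(c) with $V=D_h$ shows that the sequence is bounded. Since $D_h(x^{k+1},x^k)\to0$, we get $x^{k+1}-x^k\to0$. So an accumulation point $\bar x$ belongs to every set. Then $D_h(\bar x,x^k)$ decreases to $0$, and $x^k\to\bar x$. This proves (b), which clearly implies (c).

Now assume (c).

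*Step 1: every pair has exactly one normal.* A normal of $(x,p)$ is obtained by separating $p$ from the open convex set $\{q(\cdot,x)<q(p,x)\}$. Let $\nu$ be a normal of $(x,p)$ and $\nu'$ a normal of $(p,x)$. If $\nu'\ne-\nu$, the half-spaces $H(p,\nu)$, $H(x,\nu')$, $H(x,\nu')$ have a common interior point and admit the periodic sequence $x,p,x,x,p,\dots$. So $\nu'=-\nu$.

Hence the normal $\nu(x,p)$ is unique and antisymmetric. It is continuous, because limits of normals are normals.

*Step 2: Lemma 2.3 applies to $\nu$.* Hypothesis (ii) follows from Lemma 2.1(b). If $\nu(x,p)$, $\nu(p,p')$, $\nu(p',x)$ were independent, the corresponding half-spaces would have a common interior point, and $x,p,p',x,\dots$ would contradict (c). So the three normals of any triple are dependent.

It remains to exclude that $\nu(x,p)$ and $\nu(x,p')$ are parallel to a unit vector $\nu_0$ while $\nu(p,p')$ is not. We use an elementary fact:

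(∗) If $c$ is a boundary point of an open Euclidean ball $O$ and $\Pi$ is a proper linear subspace, there are $u\in O$ such that the direction of $u-c$ is arbitrarily close to $\Pi^\perp$.

Suppose that the situation to be excluded occurs, and put $S=\{c\ne x:\nu(x,c)=\pm\nu_0\}$. By Lemma 2.1(b), choose $c$ close to $p$ with $\nu(p,c)$ orthogonal to $\nu_0$ and $\nu(p,p')$. Then $\nu_0$, $\nu(p,c)$, $\nu(p',c)$ are independent, and they remain so when $c$ is perturbed. For all such $c$, the vector $\nu(x,c)$ lies in
$$\operatorname{span}(\nu_0,\nu(p,c))\cap\operatorname{span}(\nu_0,\nu(p',c))=\mathbb R\nu_0.$$
So $S$ contains an open ball. Let $O$ be the largest concentric open ball in $S$. Some $c^*\in\partial O$ is a limit of points outside $S$.

For each $c\notin S$, all the vectors $\nu(c,u)$, $u\in O$, lie in one two-dimensional subspace. This is clear for $c=x$; otherwise they lie in $\operatorname{span}(\nu_0,\nu(x,c))$. Passing to a convergent sequence of subspaces, the same holds for $c^*$. By (∗), this contradicts Lemma 2.1(a).

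We obtain a continuous $\xi:\mathbb R^n\to\mathbb R^n$ such that $\xi(p)-\xi(x)$ is a positive multiple of $\nu(x,p)$. In particular, for $p\ne x$,

$$\langle\xi(p)-\xi(x),p-x\rangle\ge\kappa^{-1}\|\xi(p)-\xi(x)\|\,\|p-x\|>0.\tag{10}$$

*Step 3: $\xi$ is onto.* Its image $U$ is open, by invariance of domain. If $U\ne\mathbb R^n$, some open ball in $U$ has a boundary point $\eta\notin U$. Write $\eta=\lim\xi(p_j)$. Then $\|p_j\|\to\infty$, and we may assume $p_j/\|p_j\|\to d$. From (10),
$$\langle\eta-\eta',d\rangle\ge\kappa^{-1}\|\eta-\eta'\|\qquad\forall\eta'\in U.$$
This contradicts (∗) with $\Pi=\mathbb Rd$.

*Step 4: $\xi$ is a gradient.* By Lemma 2.1(c),

$$\langle\xi(p)-\xi(x),p'-p\rangle>0\ \Longrightarrow\ q(p',x)>q(p,x).\tag{11}$$

Suppose that the line integral of $\xi$ around some triangle is nonzero. A suitable orientation and a fine subdivision give coplanar points $p_0,\dots,p_J=p_0$ such that the numbers $s_i=\langle\xi(p_{i-1}),p_i-p_{i-1}\rangle$ have a positive sum. We can then choose real numbers $b_0,\dots,b_J=b_0$ with $s_i+b_i-b_{i-1}>0$ for all $i$.

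Let $e$ be a unit vector orthogonal to the triangle. Put $p_i^\varepsilon=p_i+\varepsilon b_ie$, and use Step 3 to choose $x_\varepsilon$ with $\xi(x_\varepsilon)=-e/\varepsilon$. As $\varepsilon\to0$,
$$\langle\xi(p_{i-1}^\varepsilon)-\xi(x_\varepsilon),\,p_i^\varepsilon-p_{i-1}^\varepsilon\rangle\longrightarrow s_i+b_i-b_{i-1}>0.$$
By (11), for small $\varepsilon$ the function $q(\cdot,x_\varepsilon)$ increases strictly along a closed chain of points, which is impossible.

All these integrals therefore vanish, so $\xi=\nabla h$ for a $C^1$ function $h$. By (10), $h$ is strictly convex, and Lemma 2.2 gives (a). ∎

## 6 Examples

A Bregman distance does not satisfy the triangle inequality, so it is not obvious that Corollary 4.1 admits non-Euclidean quasi-distances. We now construct some.

**Proposition 6.1.** Let $h=\frac12\|\cdot\|^2+\varphi$ be strongly convex, where $\varphi\in C^3$ has bounded derivatives of orders one, two and three. Put $d=\sqrt{2D_h}$. For all large $K$,
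$$q=d+8K\big(1-e^{-2Kd}\big)$$
is a quasi-distance that satisfies (2) and is its own Fejér function. It is asymmetric unless $\varphi$ is affine.

**Proof.** The function $d$ is bounded above and below by positive multiples of the Euclidean distance, and $d\le q\le(1+16K^2)d$. This gives (2).

Put $s=d(x,y)$, $t=d(y,z)$ and $\Delta=d(x,z)-s-t$. For large $K\ge1$ we have three bounds.

- By Taylor's formula, $d^2(x,y)=\langle A(x,y)(x-y),x-y\rangle$, with a Lipschitz and uniformly positive definite matrix function $A$. The triangle inequality for the norm defined by $A(x,z)$ gives $d(x,z)\le s(1+ct)+t(1+cs)$ for a constant $c$. So $\Delta\le Kst$.
- Off the diagonal, the partial gradients of $d(x,y)$ are $(\nabla h(x)-\nabla h(y))/d$ and $-\nabla^2h(y)(x-y)/d$. They are bounded, so $\Delta\le K\min(s,t)$.
- Since $\nabla\varphi$ is bounded, so is $d(x,y)-\|x-y\|$. So $\Delta\le K$.

Thus $\Delta\le\bar\Delta:=K\min(s,1)\min(t,1)$.

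Let $\psi(r)=1-e^{-2Kr}$ and $\omega(r)=r+8K\psi(r)$. We have $\min(r,1)\le2\psi(r)$ and $2Kre^{-2Kr}\le\psi(r)$. Since $\omega$ is concave,
$$\begin{aligned}\omega(s+t+\bar\Delta)-\omega(s+t)&\le\bar\Delta\big(1+16K^2e^{-2K(s+t)}\big)\\&\le8K\psi(s)\psi(t)=\omega(s)+\omega(t)-\omega(s+t).\end{aligned}$$
As $\omega$ is increasing, this proves the triangle inequality for $q=\omega\circ d$. The remaining claims follow from (5) and Corollary 4.2(b). ∎

One may take, for instance, $\varphi(x)=\frac12\sum_i\cos x_i$.

**Example 6.1.** The numerical tests in [17] use the quasi-distance on $\mathbb R^3$ for which raising a coordinate costs $2$ per unit and lowering it costs $3$. Its balls are polytopes, so it is not of Bregman type. The failure of Fejér monotonicity can be seen directly.

The half-spaces $H_i=\{u:u_i\ge u_j+u_l\}$, where $\{i,j,l\}=\{1,2,3\}$, have the common interior point $(-1,-1,-1)$. The unique projection of $x\notin H_i$ replaces $x_i$ by $x_j+x_l$. Cyclic projections therefore generate the Fibonacci numbers:
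$$(0,1,1),\ (2,1,1),\ (2,3,1),\ (2,3,5),\ (8,3,5),\ (8,13,5),\ \dots$$
So even the non-strict form of (8) fails for every $V$ such that $V(y,\cdot)$ has bounded sublevel sets.

**Example 6.2.** Both theorems fail for $n=2$, because of the classical antinorm (see [13]). Let $q(x,y)=\|x-y\|_4$, which is not of Bregman type by Corollary 4.2(a). Put
$$G(d)=\max\{\det(d,u):\|u\|_4\le1\}=\|d\|_{4/3}.$$
In the situation of (8), let $v=p-x$ and $d=y-p$, rescaled so that $\|v\|_4=1$. The gradient $\zeta$ of $\|\cdot\|_4$ at $v$ satisfies $\langle\zeta,d\rangle\ge0$. If $u$ attains $G(d)$, the linear relation among three planar vectors gives
$$\det(v,u)\langle\zeta,d\rangle=\det(d,u)-\det(d,v)\langle\zeta,u\rangle\ge0.$$
So $G(d+v/2)\ge G(d)$ when $\langle\zeta,d\rangle>0$, and by continuity also when $\langle\zeta,d\rangle=0$. Strict convexity of the norm $G$ yields $G(d+v)>G(d)$. Hence $V(y,x)=\|y-x\|_{4/3}$ is a Fejér function, and condition (c) of Theorem 5.1 holds.

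The same norm on $\mathbb R^3$ shows that three half-spaces cannot be replaced by two in (c). Its normals are unique and antisymmetric, so two half-spaces that carry a nonconstant periodic sequence are disjoint.

## 7 Conclusions

In dimension at least three, the LQDPS method is strictly Fejér monotone exactly when its quasi-distance has Bregman balls. This is compatible with asymmetric costs of change, but only if those costs depend on the current position. For quasi-distances with convex balls, the same condition decides whether cyclic projections always converge.

These results do not say that the LQDPS method diverges for other quasi-distances. Its sets $\Omega^k$ are nested, which rules out the periodic orbits of Section 5. We have not determined whether Corollary 4.1 holds with a non-strict Fejér inequality, or whether convexity of the balls can be dropped from Theorem 5.1.

## References

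[1] A. Auslender, M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, *SIAM J. Optim.* 16 (2006).

[2] A. Banerjee, X. Guo, H. Wang, On the optimality of conditional expectation as a Bregman predictor, *IEEE Trans. Inform. Theory* 51 (2005).

[3] H. Bonnel, A. N. Iusem, B. F. Svaiter, Proximal methods in vector optimization, *SIAM J. Optim.* 15 (2005).

[4] L. M. Bregman, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, *USSR Comput. Math. Math. Phys.* 7 (1967).

[5] H. Busemann, *The Geometry of Geodesics*, Academic Press, 1955.

[6] G. Chen, M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM J. Optim.* 3 (1993).

[7] I. Csiszár, Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems, *Ann. Statist.* 19 (1991).

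[8] I. Gilboa, D. Schmeidler, Inductive inference: an axiomatic approach, *Econometrica* 71 (2003).

[9] R. Gregório, P. R. Oliveira, A logarithmic-quadratic proximal point scalarization method for multiobjective programming, *J. Global Optim.* 49 (2011).

[10] L. Hurwicz, M. K. Richter, Ville axioms and consumer theory, *Econometrica* 47 (1979).

[11] L. K. Jones, C. L. Byrne, General entropy criteria for inverse problems, with applications to data compression, pattern classification, and cluster analysis, *IEEE Trans. Inform. Theory* 36 (1990).

[12] S. Kakutani, Some characterizations of Euclidean space, *Japan. J. Math.* 16 (1939).

[13] H. Martini, K. J. Swanepoel, Antinorms and Radon curves, *Aequationes Math.* 72 (2006).

[14] F. G. Moreno, P. R. Oliveira, A. Soubeyran, A proximal algorithm with quasi distance. Application to habit's formation, *Optimization* 61 (2012).

[15] T. S. Motzkin, I. J. Schoenberg, The relaxation method for linear inequalities, *Canad. J. Math.* 6 (1954).

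[16] R. R. Phelps, Convex sets and nearest points, I and II, *Proc. Amer. Math. Soc.* 8 (1957) and 9 (1958).

[17] R. A. Rocha, P. R. Oliveira, R. Gregório, Logarithmic quasi-distance proximal point scalarization method for multi-objective programming, arXiv preprint, 2013; published with M. Souza in *Appl. Math. Comput.* 273 (2016).

[18] R. A. Rocha, P. R. Oliveira, R. M. Gregório, M. Souza, A proximal point algorithm with quasi-distance in multi-objective optimization, *J. Optim. Theory Appl.* 171 (2016).

[19] L. J. Savage, Elicitation of personal probabilities and expectations, *J. Amer. Statist. Assoc.* 66 (1971).
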